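# Isaacs' Capture Condition for a Dubins Pursuer Among Obstacles It Can Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the homicidal chauffeur game in a planar environment whose obstacles form an arbitrary union of open discs no smaller than the pursuer's turning circle. The pursuer knows the map, observes the evader's position, and must avoid the obstacles until capture. It starts either aligned with a shortest path to the evader or with access to a small turning area far from the evader. First, we prove that Isaacs' capture condition for the empty plane guarantees capture in every such environment, with an explicit time bound. The number and spacing of the obstacles play no role, and the strategy does not use the evader's actual speed bound. Next, we show that the condition is also necessary if the evader has at most half the pursuer's speed and has room to sidestep, and that smaller discs can make capture impossible. Finally, for smooth compact boundaries and a start with a turning area, we obtain capture under the same condition with a continuous turn rate and positive clearance.

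## I. Introduction

Vehicles with a fixed speed and a limited turn rate often operate among buildings, coastlines, or no-fly zones. A pursuer of this kind has three tasks. It must respect its turn limit, remain in free space, and reach an evader that may use the obstacles against it. The tasks compete, because the same steering authority is needed to round an obstacle and to answer a dodge. This paper shows that, for obstacles the pursuer is able to round and from a suitable start, the classical capture condition is still enough.

The empty plane is the setting of the homicidal chauffeur game (HCG) [1–3]. Let $R$ be the pursuer's minimum turning radius, $r_c$ the capture radius, and $\gamma<1$ the evader-to-pursuer speed ratio. Isaacs' capture condition is

$$
r_c>R\,\Phi(\gamma),\qquad \Phi(\gamma):=\gamma\arcsin\gamma+\sqrt{1-\gamma^2}-1. \tag{1}
$$

In the classical regime $\gamma^2+(r_c/R)^2<1$, it gives capture from every initial state. If the inequality is strictly reversed, the evader escapes from every state outside a bounded region. Cooperative [4], reach–avoid [5], and deceptive [6] variants have since been studied, as have feedback designs for nonholonomic players [7].

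Patra, Jha, and Hota [8] recently gave a closed-form law whose command is continuous in time and whose gain can be chosen without the evader's speed. Their guarantee covers every initial state in the empty plane and requires

$$
r_c>R\Big(1+\frac{\pi\gamma}{\sqrt{2(1-\gamma)}}\Big). \tag{2}
$$

They name cluttered environments, with several pursuers, as a direction for future work.

Pursuit among obstacles is well understood when the pursuer can turn instantaneously. Examples include pursuit along shortest paths in nonconvex domains [9], capture by three pursuers [10], and dominance regions [11]. These strategies do not bound the pursuer's curvature. Curvature-constrained motion among obstacles has mainly been treated as a planning problem. Boissonnat and Lazard [12] compute shortest paths to a fixed goal amid *moderate* obstacles, which are convex and curved no more tightly than the vehicle can turn. A target on a known course is intercepted in [13].

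We are not aware of an earlier capture condition for the HCG in a general class of cluttered environments. The classical solution does not transfer directly. It uses the symmetry of the plane to reduce the state to two dimensions, and it ends with a hard turn that might now run into a wall. Our contributions are as follows.

1. Condition (1) lets a single pursuer capture whenever the obstacle set is a union of open discs of radius $R$ and the start is admissible in the sense of Definition 2 (Theorem 1). The discs may overlap and may be infinite in number, and passages may be arbitrarily narrow.
2. For $0<\gamma\le 1/2$, condition (1) is necessary in every environment in which the evader starts with clearance $0.6R$ and at range at least $\gamma R$. The disc radius $R$ cannot be replaced by a smaller one (Theorem 2).
3. If the boundary is smooth and compact and the pursuer starts with access to a distant turning area, the command can be made continuous, as required in [8], without strengthening (1) (Proposition 1).

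The pursuer keeps a taut string to the evader and follows it. Pursuit along shortest paths [9], the tightening of paths around obstacles [14], and the regularity of shortest paths around smooth obstacles [15] are established ideas. The sidestep in Theorem 2 is that of Isaacs [1]. The new step is Lemma 4. It shows that when the string is clamped to the pursuer's heading, the evader cannot create a need to turn any faster than it can in the empty plane.

Section II formulates the problem. Section III constructs the strategy and proves the results. Section IV evaluates the bounds, and Section V concludes.

## II. Problem Formulation

The pursuer has position $p$ and heading $\theta$, and the evader has position $e$. They move according to

$$
\dot p=v(\cos\theta,\sin\theta),\qquad \dot\theta=\omega_p,\quad |\omega_p|\le\omega_m,\qquad |\dot e|\le\mu_m<v. \tag{3}
$$

We write $R=v/\omega_m$, $\gamma=\mu_m/v$, and $\rho=|e-p|$. The free space is a closed set $\Omega\subset\mathbb R^2$, so touching an obstacle is permitted. Let $d_\Omega(x,y)\in[0,\infty]$ be the infimum of the lengths of paths from $x$ to $y$ in $\Omega$. When finite, it is attained, by the Arzelà–Ascoli theorem.

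**Definition 1 (Finite-Time Capture).** The evader is *captured* at time $t_c$ if $d_\Omega(p(t_c),e(t_c))<r_c$ and $p(t)\in\Omega$ for all $t\le t_c$.

Since $d_\Omega\ge\rho$, capture through a wall does not count. As in [8], the engagement ends at capture, and nothing is required of the pursuer afterward.

**Assumption 1 (Roundable Obstacles).** The set $\mathbb R^2\setminus\Omega$ is a union of open discs of radius $R$.

Larger discs and half-planes are such unions. The assumption therefore covers every convex arena, every convex obstacle with boundary curvature at most $1/R$, and all combinations of these. It also covers physical obstacles of arbitrary shape if both agents must keep a common safety distance of at least $R$ from them.

**Assumption 2 (Information Structure).** The pursuer knows $\Omega$, its own state and parameters, and the evader's positions up to the current time. It uses a design ratio $\bar\gamma\in(0,1]$. It does not know $\mu_m$ or the evader's future motion.

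**Assumption 3 (Admissible Evader Strategy).** The evader follows any absolutely continuous path in $\Omega$ that satisfies (3), and $\gamma<\bar\gamma$.

Some condition on the initial state is unavoidable, since a pursuer facing away from the evader in a narrow corridor cannot turn around.

**Definition 2 (Admissible Start).** The start is *admissible* if one of the following holds.

- **(S1)** The pursuer's heading is the initial direction of a shortest path in $\Omega$ from $p(0)$ to $e(0)$.
- **(S2)** The pursuer can drive within $\Omega$, in some time $t_0\ge0$, to the center $q$ of a closed disc of radius $2R$ contained in $\Omega$, where $40R+\bar\gamma vt_0\le d_\Omega(q,e(0))<\infty$.

**Problem 1.** Under Assumptions 1–3 and from an admissible start, find the capture radii for which the pursuer can guarantee capture, and a strategy that does so.

## III. Control Strategy for Finite-Time Capture

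In the lemmas and in all proofs, we scale length and time so that $v=\omega_m=R=1$. Let $B(z)$ be the open unit disc centered at $z$, and let

$$
\mathcal C:=\{z: B(z)\cap\Omega=\emptyset\}.
$$

This set is closed, and Assumption 1 says that the discs $B(z)$, $z\in\mathcal C$, cover the obstacles. Removing further open unit discs from $\Omega$ preserves Assumption 1. We will use this to treat the pursuer's own turning discs as obstacles.

The first lemma identifies hard turns that are free of collisions.

**Lemma 1 (Free arcs).** *Let $D$ be an open unit disc. Let $\beta$ be a path in $\Omega\setminus D$, of length less than $2\sqrt2$, with endpoints $x,y\in\partial D$. Then the shorter arc of $\partial D$ from $x$ to $y$ lies in $\Omega$. It is strictly shorter than $\beta$ unless $\beta$ is that arc.*

*Proof.* Take $D=B(0)$. Radial projection onto $\partial D$ does not lengthen $\beta$, and it shortens $\beta$ strictly if $\beta$ leaves $\partial D$. The projected path has length less than $\pi$, so it covers the shorter arc. This proves the second claim.

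Suppose that the arc meets $B(z)$ for some $z\in\mathcal C$. Then $0<|z|<2$. The set $\partial D\cap B(z)$ is an open arc containing neither $x$ nor $y$, so it lies within the shorter arc. Its midpoint is $z/|z|$. Hence $\beta$ passes through a point $w=rz/|z|$ with $r\ge1$.

Since $w\notin B(z)$, we have $r\ge1+|z|$. Since $x\notin B(z)$, we have $x\cdot z\le|z|^2/2$. Therefore

$$
|w-x|^2\ge r^2+1-r|z|\ge r+1\ge2 .
$$

The same holds for $y$. Thus $\beta$ has length at least $2\sqrt2$, a contradiction. ∎

A unit-speed path $\sigma$ in $\Omega$ is *feasible* if it is $C^1$ and its heading is 1-Lipschitz. These are the paths the pursuer can drive. Let $N$ be the left unit normal. A feasible path is *taut* if, at almost every $s$ where its curvature is positive, $\sigma(s)+N(s)\in\mathcal C$, and at almost every $s$ where its curvature is negative, $\sigma(s)-N(s)\in\mathcal C$. Thus a taut path bends only around obstacle discs that it touches.

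Feasible paths *converge* if their lengths converge and, after extension by straight rays, their positions and headings converge uniformly on bounded intervals. Feasible paths with bounded lengths and bounded initial points form a sequentially compact family.

**Lemma 2 (Properties of taut paths).**

- *(a) Every locally shortest path in $\Omega$ is feasible and taut.*
- *(b) Every limit of taut paths is taut.*
- *(c) Let a taut path be the graph of a function $g$ with $|g'|\le1$. Suppose that, for each $x$ in an interval, $\Omega$ contains a point vertically below $(x,g(x))$ at a distance in $(0,1]$. Then $g$ is convex on that interval. The same holds with "above" and "concave."*

*Proof.* (a) Consider a shortest piece $\sigma$ of length at most $1$, and two points $x,y$ on it. The subpath from $x$ to $y$ stays in every closed unit disc containing $x$ and $y$, because Lemma 1 would shorten any excursion from that disc. It therefore lies in the lens bounded by the two minor unit-circle arcs through $x$ and $y$. Seen from either vertex, this lens lies within the angle $\arcsin(|x-y|/2)$ of the chord.

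Let $x,x',y',y$ occur in this order. Applying the lens property to $(x,y)$ and then to $(x',y)$ shows that the chords $x'y'$ and $xy$ differ in direction by at most $2\arcsin(|x-y|/2)$. Hence the almost everywhere defined unit tangent extends continuously, and $\sigma$ is $C^1$.

The tangents at $x$ and $y$ are each within $\arcsin(|x-y|/2)$ of the chord. The heading thus changes by at most $2\arcsin(\Delta s/2)$ over arclength $\Delta s$. Subdividing shows that it is 1-Lipschitz.

Now let $s$ be an interior parameter with $\sigma(s)+N(s)\notin\mathcal C$. Near $s$, write $\sigma$ as a graph over its tangent line, with $N(s)$ pointing up. Suppose that the graph is concave in no neighborhood of $s$. Then there are subpaths shrinking to $\sigma(s)$ that lie strictly below their chords.

These chords are shortcuts, so each contains a point $w_n\in B(z_n)$ with $z_n\in\mathcal C$. Along a subsequence, $z_n\to z\in\mathcal C$ with $|z-\sigma(s)|\le1$. Since $B(z)$ misses $\sigma$, we have $z=\sigma(s)\pm N(s)$. The plus sign is excluded by hypothesis. With the minus sign, $z_n$ is below the graph and $w_n$ is above it, so the segment joining them meets $\sigma$ inside $B(z_n)$. This is also impossible.

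Hence $\sigma$ does not bend left near $s$. Right bends are treated symmetrically.

(b) Suppose that $\sigma(s)+N(s)\notin\mathcal C$ at an interior parameter of the limit. Since $\mathcal C$ is closed, the same holds on a fixed neighborhood of $s$ for all but finitely many of the approximating paths. Their headings are nonincreasing there, and so is the limiting heading. The other side is symmetric.

(c) The open unit disc tangent to the graph from below contains the open vertical segment of length $2/\sqrt{1+g'^2}\ge\sqrt2$ beneath the point of tangency. This disc therefore meets $\Omega$, and its center is not in $\mathcal C$. Tautness gives $g''\ge0$ almost everywhere. The concave case is symmetric. ∎

We next show that an evader hidden behind a bend cannot force an immediate turn.

**Lemma 3 (A bend shields the initial heading).** *Let $\sigma$ be a taut path of length $\lambda$ that is not a straight segment and ends at $z$. Let $s_0\in(0,\lambda]$ be the least parameter such that $\sigma$ is straight on $[s_0,\lambda]$. Fix a sufficiently small $\delta\in(0,s_0)$, and let $\varepsilon_n:=d_\Omega(z,z_n)\to0$. Define $\sigma_n$ as $\sigma|_{[0,s_0-\delta]}$ followed by a shortest path to $z_n$. Then $\sigma_n$ has length at most $\lambda+\varepsilon_n$, is taut for large $n$, and converges to $\sigma$.*

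*Proof.* The length bound is immediate. Place the origin at $\sigma(s_0-\delta)$, with the $x$-axis along the final direction of $\sigma$. Call the part of each path after the origin its tail, and denote headings by $\vartheta$.

The length of a tail exceeds its advance in $x$ by $\int(1-\cos\vartheta)\,ds$. For the tail of $\sigma$, this excess is at most $\delta^3/6$. Hence, for large $n$, the tails of $\sigma$ and $\sigma_n$ have lengths in $[\delta/2,\lambda+1]$ and satisfy

$$
\int(1-\cos\vartheta)\,ds\le\delta^3 . \tag{4}
$$

The tails of $\sigma_n$ are taut by Lemma 2(a).

Take $\delta<1/4$. If $|\vartheta|\ge\pi/4$ somewhere on one of these tails, then $1-\cos\vartheta>1/4$ on an interval of length $\delta/4$, contrary to (4). Each tail is therefore a graph with slope at most $1$ in magnitude. By the Cauchy–Schwarz inequality, its distance from the axis is at most $\sqrt{2(\lambda+1)\delta^3}$, which is below $1/2$ for small $\delta$. Lemma 2(c) now shows that wherever two such graphs differ, the upper one is convex and the lower one is concave.

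Let $f$ and $g_n$ describe the tails of $\sigma$ and $\sigma_n$. Any subsequential limit $g$ of $g_n$ is taut and has the same endpoints as $f$. Since $|g-f|$ is convex wherever it is positive, $g=f$. Thus $g_n\to f$.

Suppose that $g_n'(0)>f'(0)$ for infinitely many $n$. Then $g_n-f$ starts with positive slope and is convex while positive, so it stays positive on the common domain. On that domain, $f$ is concave and $g_n$ is convex. In the limit, $f$ is affine, contrary to the choice of $s_0$. The reverse inequality is excluded in the same way. Hence $g_n'(0)=f'(0)$ for large $n$, so $\sigma_n$ has no corner and is taut. ∎

The pursuer will not always be aligned with a taut path, so we allow one initial hard turn. Put $\bar T:=\arcsin\bar\gamma$.

**Definition 3 (Plan).** A *plan* to a point $z$ is a feasible path from the pursuer's position and heading to $z$, together with a number $a\ge0$. The path consists of a left or right unit-circle arc of length $\tau\ge0$, followed by a taut path of length $\lambda\ge0$. We require $T:=a+\tau\le\bar T$. The *length*, *offset*, and *lag* of the plan are

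$$
L:=\tau+\lambda,\qquad \Psi:=1-\cos T+\lambda\sin T,\qquad m:=\Psi/\bar\gamma-a. \tag{5}
$$

The plan is *terminal* if $\bar\gamma(L-m)\le\Phi(\bar\gamma)$.

The number $a$ credits the pursuer for time already spent turning. If the taut part were straightened, $\Psi$ would be the distance of its end from the line along which the pursuer was heading when the turn began. Every taut path that starts along the pursuer's heading is a plan with $a=\tau=m=0$.

From (5),

$$
\bar\gamma(L-m)=\big(\bar\gamma T-1+\cos T\big)+\lambda(\bar\gamma-\sin T). \tag{6}
$$

The first term increases on $[0,\bar T]$ to the value $\Phi(\bar\gamma)$. The second vanishes if $\lambda=0$ or $T=\bar T$. Consequently,

$$
\text{every nonterminal plan has }\lambda>0\text{ and }T<\bar T. \tag{7}
$$

**Lemma 4 (Replanning).** *Fix the pursuer's position and heading. Let $\beta:[0,t^*]\to\Omega$ have speed at most $\gamma<\bar\gamma$, and suppose that a plan to $\beta(0)$ has data $L_0,a_0,m_0$. Then there are $t\in[0,t^*]$ and a plan to $\beta(t)$ with*

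$$
L\le L_0+\gamma t \tag{8}
$$

*and*

$$
\big(a=a_0\ \text{ and }\ m\le m_0+t\big)\quad\text{or}\quad m\le t, \tag{9}
$$

*such that either $t=t^*$ or the plan is terminal.*

*Proof.* The set of $t$ for which a plan to $\beta(t)$ satisfies (8) and (9) contains $0$. It is closed, by compactness and Lemma 2(b). Let $t$ be its maximum, and take a corresponding plan.

Suppose that $t<t^*$ and that the plan is not terminal, so (7) applies. If $\tau=0$, reset $a$ to $0$. Then $m=0$, so (9) still holds, as do $\lambda>0$ and $T<\bar T$. Let $\varepsilon\downarrow0$ along a sequence. For small $\varepsilon$, we construct a plan to $\beta(t+\varepsilon)$ with the same $a$ and with

$$
L'\le L+\gamma\varepsilon,\qquad \Psi'\le\Psi+\bar\gamma\varepsilon. \tag{10}
$$

This contradicts the maximality of $t$. Let $\sigma$ be the taut part of the current plan.

*Case 1: $\sigma$ is not straight.* Keep the arc and apply Lemma 3 to $\sigma$. Then $T'=T$ and $\lambda'\le\lambda+\gamma\varepsilon$, which gives (10).

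*Case 2: $\sigma$ is straight and $\tau>0$.* Let $D$ be the open disc whose boundary contains the arc. The whole plan is a taut path in the free space $\Omega\setminus D$, and it is not straight. Since $\lambda>0$, the path $\beta|_{[t,t+\varepsilon]}$ avoids $D$ for small $\varepsilon$.

Apply Lemma 3 in $\Omega\setminus D$, with $s_0=\tau$. We obtain a feasible path to $\beta(t+\varepsilon)$ of length at most $L+\gamma\varepsilon$. It agrees with the plan up to the parameter $\tau-\delta$, is shortest in $\Omega\setminus D$ afterward, and converges to the plan.

Let $\tau'$ be the last parameter at which this path meets $\partial D$. Convergence gives $\limsup\tau'\le\tau$. The portion between $\tau-\delta$ and $\tau'$ is thus a shortest path of length less than $1$ with endpoints on $\partial D$. By Lemma 1, it is an arc of $\partial D$. Beyond $\tau'$, the path avoids the closure of $D$, so it is locally shortest in $\Omega$ and hence taut in $\Omega$. The new path is therefore an arc of length $\tau'$ followed by a taut path $\sigma'$.

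*Case 3: $\sigma$ is straight and $\tau=a=0$.* Let $D_+$ and $D_-$ be the pursuer's two open turning discs. Take a shortest path from $p$ to $\beta(t+\varepsilon)$ in $\Omega\setminus(D_+\cup D_-)$. For small $\varepsilon$, its length is at most $\lambda+\gamma\varepsilon$. It is feasible by Lemma 2(a), and it converges to the segment $\sigma$.

Since this path avoids both discs, it starts along the pursuer's heading or opposite to it. Convergence excludes the second possibility. Its last contact with $\partial D_+\cup\partial D_-$ occurs at a parameter $\tau'\to0$. By Lemma 1, it is an arc of one turning circle up to $\tau'$. The remainder $\sigma'$ is taut in $\Omega$.

*The offset in Cases 2 and 3.* Since $T<\bar T$ and $\limsup\tau'\le\tau$, we have $T':=a+\tau'<\bar T$ for small $\varepsilon$. The new path is thus a plan, and it remains to bound $\Psi'$.

Suppose first that $T'\le T$. The function $u\mapsto1-\cos u+(a+L-u)\sin u$ has derivative $(a+L-u)\cos u\ge0$ on $[0,T]$, and it equals $\Psi$ at $u=T$. Together with $L'\le L+\gamma\varepsilon$, this gives $\Psi'\le\Psi+\gamma\varepsilon$.

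Suppose instead that $T'>T$. After a rigid motion and possibly a reflection, the turning circle is

$$
c(u)=(\sin u,\;1-\cos u), \tag{11}
$$

with the pursuer at $c(a)$. The segment $\sigma$ leaves $c(T)$ with heading $T$, so the second coordinate of $\beta(t)$ is exactly $\Psi$. The path $\sigma'$ leaves $c(T')$ with heading $T'$.

For small $\varepsilon$, the path $\sigma'$ is a graph of small height and slope over the line containing $\sigma$. It starts on the left of $\sigma$ with positive slope. Since $\sigma\subset\Omega$, Lemma 2(c) makes this graph convex for as long as it remains on the left of $\sigma$. It is therefore convex and increasing over the entire portion that projects onto $\sigma$. On that portion, the heading of $\sigma'$ is at least $T'$.

The remaining portion has length at most $2\varepsilon$, because $|\beta(t+\varepsilon)-\beta(t)|\le\varepsilon$ and the slope is at most $1$ in magnitude. There the heading is at least $T'-2\varepsilon$. The headings of $\sigma'$ also converge uniformly to $T<\pi/2$, so they are below $\pi/2$ for small $\varepsilon$. Integrating the sine of the heading shows that the second coordinate of $\beta(t+\varepsilon)$ is at least

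$$
1-\cos T'+\lambda'\sin T'-4\varepsilon^2=\Psi'-4\varepsilon^2 .
$$

That coordinate is at most $\Psi+\gamma\varepsilon$. Hence $\Psi'\le\Psi+\gamma\varepsilon+4\varepsilon^2\le\Psi+\bar\gamma\varepsilon$ for small $\varepsilon$, which proves (10). ∎

We can now state the strategy. Suppose that $r_c>\Phi(\bar\gamma)$, and choose a period $h\in(0,1]$ with

$$
\Phi(\bar\gamma)+\bar\gamma h<r_c. \tag{12}
$$

Starting with a plan to the evader's current position, the pursuer repeats the following round.

1. If $L\le h$, drive to the end of the plan and stop replanning. Otherwise, drive along the plan for time $h$.
2. Regard the remaining path as a plan. If $\tau\ge h$, replace $(a,\tau)$ by $(a+h,\tau-h)$, which lowers $m$ by $h$. If $\tau<h$, the remaining path is taut, so set $a=\tau=m=0$.
3. Apply Lemma 4 to the path traced by the evader during this round, with $t^*=h$ and with that path's observed maximum speed in place of $\gamma$. Adopt any resulting plan. If $t=h$, begin the next round. Otherwise, drive to the end of the terminal plan without further replanning.

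The control in each round depends only on earlier observations. The strategy is therefore nonanticipative and defines a trajectory against every admissible evader.

**Theorem 1 (Capture under Isaacs' condition).** *Let Assumptions 1–3 hold, let the start be admissible, and let $r_c>R\,\Phi(\bar\gamma)$. Then the pursuer captures every admissible evader while satisfying $|\omega_p|\le\omega_m$ and remaining in $\Omega$. The capture time is bounded as follows.*

- *(a) Under (S1),*
$$
t_c\le\frac{d_\Omega(p(0),e(0))}{v-\mu_m}. \tag{13}
$$
- *(b) Under (S2),*
$$
t_c\le\frac{d_\Omega(q,e(0))+vt_0+15R}{v-\mu_m}. \tag{14}
$$

Since $\Phi$ is continuous, a suitable $\bar\gamma>\gamma$ exists whenever (1) holds.

*Proof.* The pursuer always drives along a feasible path that starts at its current position and heading. Both constraints therefore hold throughout.

(a) By Lemma 2(a), the shortest path in (S1) is a plan with $m=0$. Suppose that a round begins with $m\le h$. After Step 2 we have $m\le0$. By (9), after Step 3 we have $m\le t\le h$. Thus every round begins with $m\le h$.

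By (8), each completed round shortens the plan by at least $(1-\gamma)h$. Replanning must therefore stop. If it stops in Step 1, the pursuer reaches a point that the evader occupied at most $h$ earlier. Then $d_\Omega(p,e)\le\gamma h<r_c$.

If it stops in Step 3, the terminal plan ends at $\beta(t)$ and satisfies $\bar\gamma L\le\Phi(\bar\gamma)+\bar\gamma t$. The pursuer reaches this point a time $(h-t)+L$ after the evader occupied it. The evader's own trail then gives

$$
d_\Omega(p,e)\le\bar\gamma\,(h-t+L)\le\Phi(\bar\gamma)+\bar\gamma h<r_c .
$$

The elapsed time plus $L/(1-\gamma)$ does not increase from one round to the next, and the final drive takes time $L\le L/(1-\gamma)$. This proves (13).

(b) The pursuer first drives to $q$. Put $d:=d_\Omega(q,e(t_0))$, so that

$$
40\le d\le d_\Omega(q,e(0))+\gamma t_0 .
$$

It selects a shortest path from $q$ to $e(t_0)$ and makes a loop that returns to $q$ with the initial heading of that path. A left turn, a straight segment, and a second left turn achieve this. Both turning circles pass through $q$, so the loop stays within distance $2$ of $q$ and takes a time $t_1\le4\pi+2<15$.

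The pursuer now has a plan to $e(t_0)$ with zero lag. It applies Lemma 4 to the evader's path during the loop, obtaining a lag of at most $15$, and begins the rounds.

By Step 2 and (9), each completed round either ends with $m\le h$, or raises $a$ by $h$ without raising $m$. Since $a\le\pi/2$, the first alternative occurs within time $\pi/2+h<3$, unless replanning stops earlier.

Replanning cannot stop during this period or in the initial application of Lemma 4. Each plan concerned has lag at most $15$. Measured by $d_\Omega$, it starts within distance $3$ of $q$ and ends within distance $18$ of $e(t_0)$. Its length is therefore at least $19$. In contrast, a terminal plan with lag at most $15$ has length at most $15+\Phi(\bar\gamma)/\bar\gamma\le15+\pi/2<19$.

Once $m\le h$, the argument of part (a) gives capture. The same time accounting yields $t_c\le t_0+t_1+(d+\gamma t_1)/(1-\gamma)$, which implies (14). ∎

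**Remark 1.** A value of $\bar\gamma$ with $R\Phi(\bar\gamma)<r_c$ can be chosen from the pursuer's parameters alone. It plays the role of the speed ceiling in [8]. If $r_c>(\pi/2-1)R$, one may take $\bar\gamma=1$, and a single strategy captures every slower evader from an admissible start.

**Remark 2.** Suppose that the obstacle set is bounded and $\bar\gamma<1$. Then (S2) holds whenever $d_\Omega(p(0),e(0))<\infty$ and the pursuer can drive out of the obstacle field onto a free ray. It suffices to take $q$ far enough along that ray. In this case, no initial separation or alignment is needed.

We next show that neither radius in Theorem 1 can be reduced in general. The statements use the Euclidean range, so they apply even if capture through walls is allowed.

**Theorem 2 (Sharpness).**

- *(a) Let $0<\gamma\le1/2$, and let $\Omega$ be any closed set containing the disc of radius $0.6R$ centered at $e(0)$. If $\rho(0)\ge\gamma R$, the evader can keep $\rho\ge R\,\Phi(\gamma)$ forever against every pursuer control.*
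- *(b) Let $0<b<R$ and $r_c>0$. There are a connected free space whose complement is a union of open discs of radius $b$, and a start satisfying (S1), from which a pursuer confined to $\Omega$ cannot come within range $r_c$ of a stationary evader.*

*Proof.* (a) Define

$$
X(t):=\gamma-\sin t,\qquad Y(t):=\gamma t-1+\cos t,
$$

and let $s$ be the first positive zero of $Y$. Since $Y(1.2)<0$, we have $\arcsin\gamma<s<1.2$. Differentiation gives $(X^2+Y^2)'=2X(\gamma t-1)$. On $[0,s]$, the minimum of $X^2+Y^2$ is therefore attained at $t=\arcsin\gamma$, and

$$
X(t)^2+Y(t)^2\ge\Phi(\gamma)^2,\qquad 0\le t\le s. \tag{15}
$$

The evader waits at its initial position while $\rho>\gamma$. This is safe because $\gamma>\Phi(\gamma)$. When $\rho=\gamma$, reset time to zero and place the pursuer at the origin, heading along the $x$-axis. After a reflection if necessary, the evader is at $(x_0,y_0)$ with $y_0\ge0$. It runs in the positive $y$-direction at speed $\gamma$ for time $s$, and then runs back. It stays within $\gamma s<0.6$ of its initial position.

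For $0\le t\le s$, put $w:=e(t)-c(t)$, with $c$ as in (11). Since $x_0^2+y_0^2=\gamma^2$ and $Y\ge0$,

$$
|w|^2=X^2+Y^2+2y_0Y+2(\gamma-x_0)\sin t\ge\Phi(\gamma)^2 .
$$

The second coordinate of $w$ is nonnegative, so its polar angle $\varphi$ lies in $[0,\pi]$. Moreover,

$$
|w|\sin(\varphi-t)\ge Y\cos t-X\sin t=\int_0^t(1-\gamma u)\sin u\,du\ge0,
$$

so $\varphi\ge t$. Every pursuer control has $|\theta(u)|\le u$, and hence $\cos(\varphi-\theta(u))\le\cos(\varphi-u)$ for $u\le t$. Integration gives $w\cdot p(t)\le w\cdot c(t)$. Therefore $\rho\ge|w|\ge\Phi(\gamma)$.

For $s\le t\le\min\{2s,\pi/2\}$, the pursuer's first coordinate is at least $\sin t\ge\sin s$, and the evader's is at most $\gamma$. Since $Y(s)=0$ and $X(s)<0$, (15) gives $\rho\ge\sin s-\gamma\ge\Phi(\gamma)$.

For $t\le\pi$, projecting the pursuer's displacement onto its heading at time $t/2$ gives $|p(t)|\ge2\sin(t/2)$. If $\pi/2\le t\le2s$, it follows that

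$$
\rho\ge\sqrt2-\gamma-\gamma s>0.3>\Phi(1/2)\ge\Phi(\gamma).
$$

At time $2s$, the evader is back at its initial position and $\rho\ge2\sin s-\gamma>\gamma$. The maneuver can thus be repeated. Each repetition lasts $2s>0$, so the strategy is defined for all time.

(b) Let $Q=\{x\le0,\ y\le0\}$. For $\eta>0$, consider the bent corridor

$$
\Omega=\{z:\ b\le\operatorname{dist}(z,Q)\le b+\eta\}.
$$

Its complement is a union of open discs of radius $b$ and open half-planes, and hence of such discs alone.

For small $\eta$, no feasible path of length $1$ in $\Omega$ ends on the diagonal $x=y$. Otherwise, letting $\eta\to0$ would give a feasible path of length $1$ in the curve $\operatorname{dist}(z,Q)=b$, ending at the middle of its quarter circle. This is impossible, since that circle has curvature $1/b>1$.

Place the pursuer in one leg, farther than $1$ from the diagonal, with a heading that satisfies (S1). Place the evader in the other leg, farther than $r_c$ from the diagonal. The pursuer never reaches the diagonal while remaining in $\Omega$, so $\rho>r_c$. ∎

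Theorems 1 and 2(a) together determine the threshold exactly. Under Assumption 1, suppose that the start is admissible, $0<\gamma\le1/2$, $\rho(0)\ge\gamma R$, and the evader has initial clearance $0.6R$. Then *capture can be guaranteed if and only if $r_c>R\Phi(\gamma)$*, whatever the rest of the environment looks like.

**Remark 3.** If $\gamma\arcsin\gamma\le1$, that is, for $\gamma$ up to about $0.897$, every $r_c<R\Phi(\gamma)$ lies in the classical regime. The empty plane satisfies Assumption 1, so the classical result [1–3] shows that the constant in Theorem 1 is optimal over the class of environments for these speed ratios as well. We make no optimality claim for larger $\gamma$.

**Remark 4.** Theorem 1 fails in three dimensions. Let $\Omega$ be a sphere of radius $R$, whose complement is a union of open balls of radius $R$. A pursuer with curvature at most $1/R$ is confined to a great circle. Let the evader start a quarter circle ahead, walk to a pole, and stop. In normalized units, $d_\Omega(p,e)$ is at least the evader's latitude and at least $\pi/2-t$. It therefore never falls below $\pi\gamma/(2+2\gamma)$, which exceeds $\Phi(\gamma)$.

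The command in Theorem 1 may jump, and the pursuer may touch the obstacles. For smooth boundaries, both features can be removed.

**Proposition 1 (Continuous command and positive clearance).** *In Theorem 1, let $\bar\gamma<1$, and let $\Omega$ be the closure of a domain with smooth compact boundary. Suppose that (S2) holds with a strict lower inequality, and that its preliminary path and disc lie in the interior of $\Omega$. Then capture can be guaranteed with a turn rate that is Lipschitz in time and satisfies $|\omega_p|\le\omega_m$, while the pursuer keeps a positive distance from the obstacles.*

*Proof.* Choose $\gamma_1\in(\bar\gamma,1)$ with $\Phi(\gamma_1)<r_c$. Let $\Omega_\delta$ be the set of points at distance at least $\delta$ from the obstacles. Its complement is a union of discs of radius $1+\delta$, so it satisfies Assumption 1.

For small $\delta$, define $\Pi:\Omega\to\Omega_\delta$ by moving each point of the boundary collar along the inward normal to depth $\delta$, and fixing all other points. This map moves points by at most $\delta$ along segments in $\Omega$. Since the boundary is smooth and compact, it multiplies path lengths by at most $K=1+O(\delta)$.

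Choose $\delta$ so that the preliminary path and disc lie in $\Omega_\delta$ and

$$
K\bar\gamma<\gamma_1,\qquad \Phi(\gamma_1)<r_c-2\delta,\qquad d_\Omega(q,e(0))-\delta\ge40+\gamma_1t_0 .
$$

The last inequality is possible if $\gamma_1$ was chosen close enough to $\bar\gamma$.

Simulate a pursuer $\hat p$ with the same initial state, chasing $\Pi(e)$ in $\Omega_\delta$ with design ratio $\gamma_1$ and capture radius $r_c-2\delta$. The target has speed at most $K\bar\gamma$. By Theorem 1(b), it is captured by a time $\bar t$ that is known in advance.

Let $\hat\omega$ be the simulated command, extended by zero to negative times. The actual pursuer applies

$$
\omega_p(t)=\frac1{\Delta}\int_{t-\Delta}^{t}\hat\omega(u)\,du,\qquad \Delta:=\delta/\bar t .
$$

This command is Lipschitz and bounded by $1$. The actual heading is the moving average of the simulated heading, so the two differ by at most $\Delta/2$. Hence $|p-\hat p|\le\delta/2$ up to the simulated capture, and the clearance is at least $\delta/2$. At that instant,

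$$
d_\Omega(p,e)<\delta/2+(r_c-2\delta)+\delta<r_c. \qquad ∎
$$

The Lipschitz constant here depends on the environment, the start, and the margin in (1). It is not prescribed in advance.

## IV. Numerical Results

The values below are evaluations of the formulas, not simulations. The table lists the value that $r_c/R$ must exceed under each guarantee.

| $\gamma$ | Condition (2): empty plane, any start | Theorem 1: roundable obstacles, admissible start |
|---|---|---|
| 0.10 | 1.234 | 0.0050 |
| 0.25 | 1.641 | 0.0314 |
| 0.40 | 2.147 | 0.0811 |
| 0.50 | 2.571 | 0.1278 |
| 0.80 | 4.974 | 0.3418 |

The vehicle in [8] has $v=0.5$ m/s and $\omega_m=10$ rad/s, so $R=0.05$ m. For $\mu_m=0.2$ m/s, condition (2) requires a capture radius above about $107$ mm. Theorem 1 requires about $4.1$ mm, among any obstacles formed from discs of radius $50$ mm. By Theorem 2(a), this is optimal if the evader starts with $30$ mm of clearance and at least $20$ mm away.

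With the radius $r_c=0.125$ m used in [8], we may take $\bar\gamma=1$ and replan every $0.1$ s. From an admissible start, the guarantee then covers every $\mu_m<0.5$ m/s, compared with the ceiling of $0.242$ m/s in [8]. The law of [8] is simpler, being memoryless and in closed form. Ours needs a map and a stored plan, and we do not bound the computational cost of replanning.

## V. Conclusion

We showed that Isaacs' capture condition remains sufficient among planar obstacles that are unions of discs of the turning radius. The pursuer must start aligned with a shortest path to the evader or have access to a distant turning area. For speed ratios up to one half, the condition is also necessary when the evader has room to sidestep, so the obstacles change the threshold in neither direction. Smaller discs can make capture impossible. For smooth compact boundaries and starts with a turning area, a continuous command and positive clearance require no larger capture radius.

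Open questions include the exact threshold in bounded environments against faster evaders, the threshold among well-separated obstacles sharper than the turning circle, and the cost of requiring the pursuer to remain collision-free after capture.
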